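# Optimal Query Allocation with Uncertain Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

A search engine that allocates queries with the help of untrusted recommendations must trade its competitive ratio against the share of the recommended revenue that it secures. For small bids, we give deterministic polynomial-time algorithms that come within any $\epsilon$ of the optimal tradeoff, along the whole curve and for any number of advertisers. We show that this curve can be computed to any precision, and we prove explicit bounds on it that improve the best known guarantee.

## 1 Introduction

A search engine can plan the sale of its advertisement space from forecasts of its traffic. Such a plan earns much when the forecast is right and may earn almost nothing when it is wrong. The algorithm of Mehta et al. [12] ignores forecasts and earns a $1-1/e$ fraction of the optimum when bids are small. Mahdian, Nazerzadeh and Saberi [11] asked for an algorithm that competes simultaneously with the optimum and with a black box $\mathcal O$ that recommends an advertiser for each query. Let $V_{\mathcal H}$ denote the expected revenue of an algorithm $\mathcal H$.

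**Definition 1.** An algorithm $\mathcal H$ is *$(R,C)$-balanced* if $V_{\mathcal H}\ge\max\{R\,V_{\rm OPT},\,C\,V_{\mathcal O}\}$ for every input and every sequence of recommendations.

The factors $R$ and $C$ are written $\gamma_{\rm OPT}$ and $\gamma_{\mathcal O}$ in [11], and are now called robustness and consistency. The main theorem of that paper (Theorem 5) determines them for one family of algorithms. Spaeh and Ene [14] extended the approach to display advertising, and Choo, Jin and Shin [2] improved the tradeoff. The best guarantee we know of is
$$C=1+R+\ln(1-R),\qquad 0\le R\le 1-1/e,\tag{1}$$
proved for divisible queries by Lindermayr, Megow and Paul [10]. On the negative side, Jin and Ma [8] showed that $\sqrt{1-R}+\sqrt{1-C}\ge1$, which is tight when the queries come in two batches. A further upper bound is computed by linear programming in [2]. These bounds leave the optimal tradeoff open.

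Our main result (Theorem 1) closes this gap to within any $\epsilon$. Whatever pair $(R,C)$ is attainable by randomized algorithms with unlimited computation, we construct a deterministic polynomial-time algorithm that is $(R-\epsilon,C-\epsilon)$-balanced. The construction also computes the set of attainable pairs to any precision. It gives no closed formula, and its dependence on $\epsilon$ is far too large for practical use.

We therefore add explicit bounds (Theorem 10). The first is strictly better than (1) for every $0<R<1-1/e$. Some rounded values of $C$ follow.

| $R$ | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|
| Mahdian et al. [11] | 0.814 | 0.769 | 0.717 | 0.655 |
| Lindermayr et al. [10] | 0.943 | 0.889 | 0.807 | 0.684 |
| Theorem 10(a) | 0.949 | 0.904 | 0.835 | 0.720 |

The second shows that the optimal loss $1-C$ is asymptotic to $R^2/4$ as $R\to0$. This is half the loss in (1).

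Theorem 1 is a competitive-ratio approximation scheme, a notion introduced for scheduling by Günther, Maurer, Megow and Wiese [5]. Our algorithm uses discounted bids and their dual interpretation [12, 1]. It treats a budget as an interval of points, as Huang, Zhang and Zhang [7] do. The proof of optimality borrows the fixed-point construction of calibrated forecasts from Kakade and Foster [9] and Foster and Hart [4]. Its main new step turns such forecasts into an input that is hard for every algorithm.

Section 2 presents the scheme and proves its optimality. Section 3 gives the explicit bounds.

## 2 The Query Allocation Problem

Advertiser $i$ has a budget $B_i$. Query $j$ arrives with bids $b_{ij}$ and with at most one recommended advertiser. A *fractional* algorithm immediately chooses shares $z_{ij}\ge0$ with $\sum_i z_{ij}\le1$. An *integral* algorithm has $z_{ij}\in\{0,1\}$. The *load* of $i$ is $X_i=\sum_jb_{ij}z_{ij}$, and the revenue is $\sum_i\min\{B_i,X_i\}$.

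We let $V_{\rm OPT}$ be the largest fractional revenue, and $V_{\mathcal O}$ the revenue from following all recommendations. An instance is *$\beta$-small* if $b_{ij}\le\beta B_i$ for all $i,j$. Throughout, $\beta\le1$.

**Definition 2.** A pair $(R,C)$ is *attainable* if for every $\delta>0$ there are a $\beta>0$ and an online algorithm, possibly randomized and fractional, that is $(R-\delta,C-\delta)$-balanced on $\beta$-small instances.

**Theorem 1.** *There is a procedure that, given rational $R,C\in[0,1]$ and $\epsilon\in(0,1)$, halts and does one of the following.*

1. *It correctly reports that $(R,C)$ is not attainable.*
2. *It outputs a deterministic, integral, polynomial-time online algorithm that is $(R-\epsilon,C-\epsilon)$-balanced on all $(\epsilon^2/16)$-small instances.*

Running the procedure on an $\epsilon$-grid locates the boundary of the attainable set to within $2\epsilon$ in each coordinate.

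The following lemma, proved in Appendix B, lets us work with fractional algorithms.

**Lemma 2.** *On $\beta$-small instances, a fractional allocation can be rounded online, deterministically and in polynomial time, keeping a $1-2\sqrt\beta$ fraction of its revenue.*

**The discount game.** The procedure solves a game between a seller and an adversary. Let $L\ge81$ be a perfect square, and put
$$\eta=L^{-2},\qquad K=L^{10}\,4^{8L^{18}}.$$
Think of the budgets as a continuum of *points*, each sold in $L$ equal parts over $K$ stages.

A *history* is a word with at most $L$ letters $\mathsf x$, at most $L$ letters $\mathsf o$, and at most $K-1$ bars. The letters $\mathsf x$ (a part is sold) and $\mathsf o$ (a part is recommended) are *moves*. A history with $k-1$ bars belongs to stage $k$. It is *fresh* if it has no moves, *exhausted* if it has $L$ letters $\mathsf x$, and *live* otherwise. Fresh points have unlimited mass.

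In stage $k$, the seller first chooses a *table* that gives a discount $f(h)\in\{\eta,2\eta,\dots,1\}$ to each live history of the stage. Fresh histories have $f=1$ and exhausted ones have $f=0$.

The adversary then extends the histories of the points. Formally, it chooses a mass $\mu_k(h)\ge0$ for each non-fresh history $h$ of stage $k$. For each non-fresh $g$ of stage $k-1$, the histories that begin with $g$ followed by a bar must have total mass $\mu_{k-1}(g)$.

For a history $h$ of stage $k$, define three quantities from its moves in that stage.

- $\nu(h)$ is the number of these moves.
- $q(h)$ charges each $\mathsf x$ the amount $f(g)/L$, where $g$ is the prefix just before it.
- $a(h)$ charges each $\mathsf o$ the least value of $f(g)/L$ over the prefixes $g$ of $h$ that contain this $\mathsf o$ and no later $\mathsf o$.

The adversary must satisfy
$$\sum_h\mu_k(h)\nu(h)\le\frac{4L}K,\qquad \sum_h\mu_k(h)a(h)\le Q_k:=\sum_h\mu_k(h)q(h).\tag{2}$$
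Let $S$ and $A$ be the mass-weighted numbers of letters $\mathsf x$ and $\mathsf o$ so far, each divided by $L$. The adversary must keep $S,A\le1$.

After stage $K$, the adversary makes an *offline purchase*. It chooses points of total mass $P\le1$, and a prefix $h$ of the history of each. For every $k$, the integral of $f(h)$ over the chosen points whose prefix belongs to stage $k$ must be at most $Q_k$. The seller wins if
$$S+5/\sqrt L\ge\max\{RP,\ CA\}.\tag{3}$$
The game has finite length and perfect information, so one player has a winning strategy. The next two subsections treat the two cases.

### 2.1 Computing a balanced algorithm

**Lemma 3.** *The winner can be computed. If it is the seller, we can compute a winning strategy that chooses each table by finitely many rational linear tests on the earlier masses.*

*Proof.* There are finitely many tables. For fixed tables, the rules and (3) are rational linear inequalities in finitely many masses. Hence "the seller wins from this position" is a first-order statement of linear real arithmetic. Fourier–Motzkin elimination makes it quantifier-free. In each stage the seller takes the first table that preserves it. □

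Figure 1 turns a winning strategy into an algorithm for instances with $V_{\rm OPT}\le1$. Advertiser $i$ owns points of mass $B_i$, initially fresh. We store only the mass of each *class* $(i,h)$, which consists of the points of $i$ with current history $h$.

> **Algorithm $\mathcal T$.** Cut each query into $K$ equal pieces. For a piece with bids $b_i$:
>
> 1. Suppose $\mathcal O$ earns $w$ from the piece through advertiser $o$. Append $\mathsf o$ to points of $o$ of mass $Lw$, choosing those with the fewest letters $\mathsf o$.
> 2. While some of the piece remains, find a class of positive mass that maximizes $b_if(h)$. Leave the loop if this maximum is zero. Otherwise append $\mathsf x$ to as much of the class as possible, giving $i$ a share $\mu/(Lb_i)$ of the piece for mass $\mu$.
> 3. If $\mathcal T$ and $\mathcal O$ together have earned more than $2/K$ in this stage, append a bar to all points and obtain the next table from the strategy.

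Figure 1: The algorithm defined by a strategy of the seller.

**Lemma 4.** *If the strategy is winning and $V_{\rm OPT}\le1$, then $V_{\mathcal T}\ge\max\{RV_{\rm OPT},CV_{\mathcal O}\}-5/\sqrt L$.*

*Proof.* We show that the run, completed by empty stages, is a legal play with $S=V_{\mathcal T}$, $A=V_{\mathcal O}$ and $P=V_{\rm OPT}$.

Since $b_{ij}\le\min\{B_i,V_{\rm OPT}\}$, each piece has $b_i\le\min\{B_i/L,1/K\}$. Thus step 1 is possible. The numbers of letters $\mathsf o$ on the points of one advertiser differ by at most one and average at most $L$, so none exceeds $L$.

A piece adds at most $2/K$ to $V_{\mathcal T}+V_{\mathcal O}$, and this sum never exceeds 2. This gives the first inequality of (2), and shows that fewer than $K$ bars are appended.

For a piece in stage $k$, let $\pi$ be the smallest maximum found in step 2. The piece adds at least $\pi$ to $Q_k$. At the moment when $\pi$ is found, every point of every advertiser $i$ satisfies $b_if(h)\le\pi$. The letters appended in step 1 are therefore charged at most $w\pi/b_o\le\pi$. This gives the second inequality of (2).

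Finally, take an optimal allocation of the pieces whose loads do not exceed the budgets. If it gives a share $z_i$ of a piece to $i$, choose previously unchosen points of $i$ of mass $b_iz_i$, with their histories at the above moment. The cost for this piece is at most $\sum_iz_i\pi\le\pi$. This is a legal offline purchase, and (3) applies. □

Every iteration of step 2 except the last advances a whole class, and a point advances at most $L$ times. So $\mathcal T$ runs in polynomial time for fixed $L$. We remove the assumption $V_{\rm OPT}\le1$ by the shifting technique [6].

**Lemma 5.** *Let $J\ge2$ be an integer and $L=25J^{2J+2}$. If the seller wins, a deterministic polynomial-time fractional algorithm earns at least $\max\{RV_{\rm OPT},CV_{\mathcal O}\}-3V_{\rm OPT}/J$ on every instance.*

*Proof.* Let $U_j$ be the optimum of the first $j$ queries, computed by linear programming. Ignore queries with $U_j=0$. Fix a residue $r$ modulo $J$, and put query $j$ in the phase $\ell\equiv r$ for which $J^{\ell-J}<U_j\le J^\ell$. In each phase run a new copy of $\mathcal T$, with full budgets and with $J^\ell$ as the unit of money.

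Let $\ell$ be the last phase. For all residues but at most one, $J^{\ell-J}\le V_{\rm OPT}/J$. Deleting the earlier phases then lowers each benchmark by at most $V_{\rm OPT}/J$. The error of Lemma 4 in the last phase is $J^{-J-1}J^\ell\le V_{\rm OPT}/J$. Revenue is monotone in the allocation, so these residues fall short of the target by at most $2V_{\rm OPT}/J$. The exceptional residue falls short by at most $V_{\rm OPT}$.

Output the average of the $J$ allocations. The claim follows because revenue is concave. □

### 2.2 Computing a hard input

In this subsection the adversary follows a fixed winning strategy. A play is then determined by its tables, so there are finitely many plays.

The points that ever move have mass at most $2L$. Pad them to mass $2L$ with points that never move. Add *reserve* points of mass 1, which never move and are marked as such from the start. The total mass is $M=2L+1$. Transfer all offline purchases at fresh prefixes to reserve points, which does not change their cost. Call a prefix *visible* if it is non-fresh or belongs to a reserve point.

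Given the play, draw a uniformly random point. Let $Y=0$ if it ends exhausted, and $Y=1$ otherwise. We first let the seller use a forecast of $Y$ as the discount.

**Lemma 6.** *There are a randomized strategy of the seller and forecasts $\phi(h)\in[0,1]$ with the following properties. For a visible $h$ of stage $k$, the forecast is determined by the tables before stage $k$, it satisfies $|f(h)-\phi(h)|\le\eta$, and*
$$\mathbb E[Y\mid\text{tables before stage }k,\ \text{the point has prefix }h]=\phi(h).\tag{4}$$

*Proof.* Put $\phi=0$ on exhausted histories and $\phi=1$ on reserve points. Consider a vector of numbers $\phi_{\tau,h}\in[0,1]$, one for each sequence $\tau$ of $k-1$ tables and each live $h$ of stage $k$, for all $k$.

After $\tau$, the seller independently rounds each $\phi_{\tau,h}$ to a neighboring multiple of $\eta$, preserving its mean, and then replaces 0 by $\eta$. The law of the play is continuous in the vector. Let $E_{\tau,h}$ be the event that the play begins with $\tau$ and the point has prefix $h$. The map
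$$\phi_{\tau,h}\longmapsto(1-\Pr[E_{\tau,h}])\,\phi_{\tau,h}+\mathbb E[Y\mathbf 1_{E_{\tau,h}}]$$
sends the cube continuously into itself. By Brouwer's theorem it has a fixed point, and a fixed point satisfies (4). □

From now on the seller uses this strategy. Suppose each $\mathsf o$ is charged according to the prefix ending at it, in place of the minimum in $a(h)$. Let $e_k\ge0$ be the resulting increase of $\sum_h\mu_k(h)a(h)$, and put $Q'_k=Q_k+e_k$.

**Lemma 7.** $\ \mathbb E\sum_kQ'_k+M\,\mathbb E[1-Y]\le\mathbb E[S]+3\eta+3/\sqrt L$.

*Proof.* Put $\phi=1$ on invisible prefixes. By (4), from the first visible prefix onward, the forecasts of the random point form a martingale closed by $Y$. The expected sum of all squared increments of $\phi$, including the first drop from 1, is thus at most $\mathbb E(1-Y)^2\le1/M$. The expected number of letters $\mathsf x$ is at most $L/M$, and so is that of letters $\mathsf o$.

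In $\mathbb E\sum_kQ_k$, replace each discount $f(g)$ by $\phi(g\mathsf x)$. By Cauchy–Schwarz, the error is at most
$$\eta+\frac ML\sqrt{\frac LM\cdot\frac1M}=\eta+\frac1{\sqrt L}.$$
By (4), the new expression equals $\frac ML\mathbb E[Y\cdot\#\mathsf x]=\mathbb E[S]-M\,\mathbb E[1-Y]$.

For each $\mathsf o$, consider the largest deviation of $\phi$ from its value at that letter, up to the next $\mathsf o$ or the end of the history. By Doob's $L^2$ inequality, the expected sum of the squares of these deviations is at most $4/M$. Cauchy–Schwarz gives $\mathbb E\sum_ke_k\le2\eta+2/\sqrt L$. □

The game only requires supply to cover demand over a whole stage. In a real input it must do so at every query. We will arrange this by staggering many independent copies of the point in time. The obstacle is that a copy running ahead could reveal the future of the play. To avoid it, we let the copies share only a short sequence of signals, each announced in advance.

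**Signals.** Let $\Lambda=1$ if $CA\ge RP$, and $\Lambda=0$ otherwise. Generate the seller's randomness in stage $k$ from the increment $W_k-W_{k-1}$ of a Brownian motion. For $u\in[0,K]$, let $\mathcal F_u$ be the completed $\sigma$-field generated by $W$ up to time $u$, the point's reserve mark, and its history at the end of stage $\lfloor u\rfloor$.

The law of that history given $W$ depends only on the first $\lfloor u\rfloor$ tables. Therefore
$$p_u=\Pr[\Lambda=1\mid\mathcal F_u]$$
equals the conditional probability given $W$ up to time $u$. It is a continuous martingale with $p_K=\Lambda$.

Fix an integer $n$. Let $\rho_0=0$, and let $\rho_1$ be the first time that $p$ is a multiple of $1/n$. Let $\rho_{j+1}$ be the first time after $\rho_j$ that $p$ has moved by $1/n$, or $\infty$ if there is none. *Epoch* $j$ is $[\rho_{j-1},\rho_j)$, and its *signal* is $s_j=p_{\rho_j\wedge K}$. Write $s(u)$ for the signal of the epoch containing $u$. Stage $k$ is *quiet* if times $k-1$ and $k$ lie in the same epoch. Optional stopping gives three facts.

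- (F1) The expected number of finite $\rho_j$ with $j\ge1$ is at most $n^2+1$. So is the expected number of stages that are not quiet.
- (F2) Given $\mathcal F_{\rho_j\wedge K}$ with $j\ge1$, the later signals form a simple random walk from $s_j$, absorbed at 0 and 1, whose limit is $\Lambda$.
- (F3) During an epoch, its signal is either certain or has two possible values known at the start. In the latter case, the conditional probability of each is affine in $p_u$, with slope $\pm n$ or $\pm n/2$.

**Records.** The *record* $r_j$ of the point covers the stages $k$ for which time $k-1$ lies in epoch $j$. For each such stage it lists the prefix with which the point enters the stage. If the stage is quiet, it also lists the prefix after each move of the stage. Only visible prefixes are listed, each with its forecast. We call these items *entries*.

Reveal $s_1$, the entries of $r_1$ one at a time, then $s_2$, the entries of $r_2$, and so on. For an entry, let $\tilde v$ be the conditional expectation of $Y$ just after it is revealed. The entry is *good* if $\tilde v\le\phi+\eta$. The next lemma shows that announcing the signals early hardly changes the forecasts.

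**Lemma 8.** *For some $n\le L^{-5}\sqrt K$, all entries of the random point are good with probability at least $1-14L^{-3}$.*

*Proof.* Let $v_u=\mathbb E[Y\mid\mathcal F_u]$ and $\delta=L^{-6}$. We first bound
$$\Delta_0=\max_{k\in\{0,\dots,K\}}\big|\mathbb E[Y\mid\mathcal F_k,s(k)]-v_k\big|.$$
The Kunita–Watanabe decomposition [13] writes $v-v_0$ as $\int H\,dp$ plus a martingale strongly orthogonal to $p$. Thus $d\langle v,p\rangle=H\,d\langle p\rangle$ and $\mathbb E\int H^2d\langle p\rangle\le1$. The process $H$ does not depend on $n$.

Fix an epoch $j$ with an uncertain signal, and let $z$ be its upper or its lower value. Let $G_u=\Pr[s_j=z\mid\mathcal F_u]$, and let $c$ be its slope in (F3). On the event $s_j=z$, the difference in $\Delta_0$ at a time $k$ of this epoch is $\mathrm{Cov}(Y,\mathbf 1_{s_j=z}\mid\mathcal F_k)/G_k$.

Let $\tau$ be the first integer time in the epoch at which this ratio exceeds $2\delta$ in absolute value. Put $H_n=n|H|\,\mathbf 1_{\{n<2|H|/\delta\}}$, so that $|cH|\le\delta c^2+H_n$. If $\tau$ exists, then
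$$2\delta G_\tau\le\mathbb E\Big[\int_\tau^{\rho_j}|cH|\,d\langle p\rangle\,\Big|\,\mathcal F_\tau\Big]\le\delta G_\tau(1-G_\tau)+\mathbb E\Big[\int_\tau^{\rho_j}H_n\,d\langle p\rangle\,\Big|\,\mathcal F_\tau\Big].$$
The probability that $\tau$ exists and $s_j=z$ is $\mathbb E[G_\tau;\ \tau\text{ exists}]$. Summing over $j$ and both values of $z$ gives
$$\Pr[\Delta_0>2\delta]\le\frac2\delta\,\mathbb E\int_0^KH_n\,d\langle p\rangle.$$
Over all powers of two, $\sum_nH_n\le4H^2/\delta$, so the right sides sum to at most $8/\delta^2$. One of the $8/\delta^3$ values $n=2,4,\dots,2^{8L^{18}}$ therefore has $\Pr[\Delta_0>2\delta]\le\delta$. Fix it. Then $\mathbb E\Delta_0\le3\delta$ and $n\le L^{-5}\sqrt K$.

We now attach a $\sigma$-field $\mathcal E$ to each entry. For the entry that opens stage $k$, it is generated by $\mathcal F_{k-1}$ and $s(k-1)$. Here $\phi=v_{k-1}$, so $|\mathbb E[Y\mid\mathcal E]-\phi|\le\Delta_0$.

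For the $i$-th move of stage $k$, work on the event that this move exists. Let $\mathcal D$ be generated by $\mathcal F_{k-1}$ and the first $i$ moves of the stage. Let $\mathcal E$ also contain $s(k-1)$ and whether the stage is quiet. By (4), $\mathbb E[v_k\mid\mathcal D]=\phi$.

For a possible value $z$ of $s(k-1)$, let $Z$ be the event that the stage is quiet and $s(k-1)=z$. By (F3), $\Pr[Z\mid\mathcal F_k]$ differs from $G=\Pr[s(k-1)=z\mid\mathcal F_{k-1}]$ by at most
$$\xi_k=n|p_k-p_{k-1}|+\mathbf 1_{\{k\text{ is not quiet}\}}.$$
Consequently,
$$\begin{aligned}\mathbb E\big[\,|\mathbb E[Y\mid\mathcal E]-\phi|\,\mathbf 1_Z\mid\mathcal D\big]&=\big|\mathbb E[(Y-v_k)\mathbf 1_Z+(v_k-\phi)(\Pr[Z\mid\mathcal F_k]-G)\mid\mathcal D]\big|\\&\le\mathbb E[\Delta_0\mathbf 1_Z+\xi_k\mid\mathcal D].\end{aligned}$$

Let $\Delta$ be the largest value of $|\mathbb E[Y\mid\mathcal E]-\phi|$ over the entries of the point. The point makes at most $2L$ moves. Given $W$, its expected number of moves in one stage is at most $4L/(KM)\le2/K$. Also $\sum_k\mathbb E|p_k-p_{k-1}|\le\sqrt K$. Summing over $z$, $i$ and $k$, and using (F1), we obtain
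$$\mathbb E\Delta\le(2L+1)\,3\delta+\frac{4n}{\sqrt K}+\frac{4(n^2+1)}K\le14L^{-5}.$$

Each possible value of the sequence revealed up to an entry defines an event in that entry's $\mathcal E$. Hence $|\tilde v-\phi|$ is at most the conditional expectation of $\Delta$ given the revealed sequence. These conditional expectations form a nonnegative martingale. By Doob's maximal inequality, it exceeds $\eta$ with probability at most $\mathbb E\Delta/\eta\le14L^{-3}$. □

**Tight Example.** Choose, in this order, a large integer $T$, a small $\iota>0$, and large integers $N$ and $N'$. Below, $o(1)$ denotes a term that these choices make arbitrarily small.

Keep epochs $1,\dots,T$. Replace the others by one last epoch, whose signal is $s_{T+1}=\Lambda$ and whose record is the single entry $Y$. Write $s=(s_1,\dots,s_{T+1})$. Let $\bar Q_j$ be the sum of $Q'_k$ over the quiet stages of epoch $j$, with $\bar Q_{T+1}=0$. For $j\le T$, the records $r_1,\dots,r_j$ and $\bar Q_j$ are $\mathcal F_{\rho_j\wedge K}$-measurable. So (F2) shows that, for every $j$,
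$$(r_1,\dots,r_j,\bar Q_j)\text{ is independent of }s\text{ given }s_1,\dots,s_j.\tag{5}$$

Give each entry the *price* $\max\{\tilde v-2\eta,\iota\}$. At a good entry this is at most $f+\iota$. We define two plans for buying the point.

- The *recommended plan* buys a $1/L$ fraction of it at each good entry that ends in $\mathsf o$.
- The *offline plan* buys all of it at the prefix chosen by the adversary, provided that this prefix is a good, non-exhausted entry of a quiet stage. If the chosen prefix is exhausted, the plan buys the point in the last epoch, at price $\iota$.

The constraints of the game hold for every value of $W$. Hence, given $s$, the expected cost of either plan in epoch $j$, multiplied by $M$, is at most
$$D_j=\mathbb E[\bar Q_j\mid s]+M\iota.$$
By (5), $D_j$ depends only on $s_1,\dots,s_j$.

To build the input, draw $s$. Create $N$ cohorts of $N'$ advertisers, each with budget $M/(NN')$. Each advertiser receives an independent copy of the records and the plans, drawn from their law given $s$. A record has at most $\ell=K+2L$ entries.

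Epoch $j$ begins by showing $s_j$, and it lasts $N+\ell$ rounds. In round $t$, each advertiser of each cohort $c<t$ shows entry $t-c$ of its record $r_j$, or shows that there is none. Let $\tilde v_i$ be the conditional expectation of $Y_i$ given the signals shown and what $i$ has shown. Then a divisible batch of queries of size $D_j/N$ arrives, on which advertiser $i$ bids
$$1/\max\{\tilde v_i-2\eta,\ \iota\}$$
per unit.

The batch is recommended according to the recommended plans, scaled down if they need more than the batch. These recommendations depend only on what has been shown. For any $\beta$, we can cut the batches into $\beta$-small queries, each with at most one recommended advertiser. Only finitely many bid vectors can occur, so they may be announced beforehand as keywords.

**Lemma 9.** *If the adversary wins, then $(R,C)$ is not attainable.*

*Proof.* We first bound the revenue $V$ of any online algorithm on this input. We may tell the algorithm everything shown, and assume that its loads satisfy $X_i\le B_i$. Then
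$$X_i\le B_i(1-Y_i+2\eta)+(Y_i-2\eta)X_i.$$
By (5), given the signals shown, the data shown by the other advertisers are independent of $s$ and of the copy held by $i$. So $\tilde v_i$ is the conditional expectation of $Y_i$ given all that the algorithm knows. A unit of a batch allocated to $i$ therefore contributes at most 1, in expectation, to $(Y_i-2\eta)X_i$. With Lemma 7 and $L\ge81$, this gives
$$\mathbb E V\le M\,\mathbb E[1-Y]+2\eta M+\Big(1+\frac\ell N\Big)\sum_j\mathbb E D_j\le\mathbb E[S]+\frac4{\sqrt L}+o(1).\tag{6}$$

Next we bound the benchmarks. In any round, different cohorts are at different positions of their records, and each cohort has total budget $M/N$. So, given $s$, the expected amount of the batch needed by either plan is at most $D_j/N$. By the law of large numbers, the expected excess over the batch tends to zero as $N'$ grows. Bids are at most $1/\iota$, so each plan can be carried out with an expected loss of $o(1)$.

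Use the recommended plan when $\Lambda=1$ and the offline plan when $\Lambda=0$. Compared with $\mathbb E\max\{RP,CA\}$, there are three further losses.

- Points with an entry that is not good account for at most $14ML^{-3}$, by Lemma 8.
- In one stage, $A$ grows by at most $4/K$, and offline purchases at non-exhausted prefixes have mass at most $Q_k/\eta\le4L^2/K$. Stages that are not quiet thus account for at most $4L^2(n^2+1)/K\le8L^{-8}$.
- Epochs after $T$ account for at most $\Pr[\rho_T<\infty]=o(1)$.

The first two losses total less than $1/L$. Since (3) fails in every play,
$$\mathbb E\max\{RV_{\rm OPT},CV_{\mathcal O}\}\ge\mathbb E[S]+\frac5{\sqrt L}-\frac1L-o(1).$$
This exceeds (6) by a positive amount that does not depend on $\beta$. Both benchmarks are at most $M$. Hence, for small $\delta$, no algorithm is $(R-\delta,C-\delta)$-balanced on $\beta$-small instances for any $\beta$. □

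*Proof of Theorem 1.* If $R\le\epsilon$, output the algorithm that follows $\mathcal O$. Otherwise take $J=\lceil12/\epsilon^2\rceil$ and $L=25J^{2J+2}$, and solve the game by Lemma 3. If the adversary wins, report that $(R,C)$ is not attainable. This is correct by Lemma 9.

If the seller wins, the algorithm of Lemma 5 has error at most $\epsilon^2V_{\rm OPT}/4$. When $V_{\mathcal O}\ge\epsilon V_{\rm OPT}/2$, this error is at most $\epsilon V_{\mathcal O}/2$. Otherwise the algorithm earns at least $\epsilon V_{\rm OPT}/2>V_{\mathcal O}$. So it is $(R-\epsilon/2,C-\epsilon/2)$-balanced. Lemma 2 with $\beta=\epsilon^2/16$ completes the proof. □

## 3 Explicit Tradeoffs

For $0<R<1-1/e$, let $C^*(R)$ be the largest $C$ such that $(R,C)$ is attainable. This is the curve that Theorem 1 approaches. Put
$$\bar x=-\ln(1-R),\qquad I=\bar x-R,\qquad\sigma=\inf_{0<\theta<1}\Big\{\frac I\theta-\frac{(e^{-\theta}-e^{-\bar x})^+}{1-\theta}\Big\}.$$
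Then $\bar x<1$, and the guarantee (1) is $C=1-I$.

**Theorem 10.** *(a) For every $0<R<1-1/e$, we have $\sigma>0$ and $C^*(R)\ge1-I/(1+\sigma)$.*

*(b) As $R\to0$, we have $1-C^*(R)=R^2/4+O(R^{5/2})$.*

We prove (a) here and (b) in Appendix A.

**Lemma 11.** $\sigma>0$.

*Proof.* The expression in braces is at least $I$ for $\theta\ge\bar x$, and tends to infinity as $\theta\to0$. By continuity, it suffices to show that it is positive for $\theta<\bar x$. There, its product with $\theta(1-\theta)$ is $e^{-\bar x}-(1-\theta)(1-\bar x)-\theta e^{-\theta}$. Let $y=\min\{1,-\ln(1-\theta)\}\in(\theta,1]$. By convexity,
$$e^{-\bar x}\ge e^{-y}(1+y-\bar x)\ge ye^{-y}+(1-\theta)(1-\bar x).$$
The claim follows from $ye^{-y}>\theta e^{-\theta}$. □

Let $\kappa=1/(1+\sigma)$ and $C=1-\kappa I$. Again advertiser $i$ owns points of mass $B_i$. Each point has a *level* $x\in[0,1]$, the fraction of it that has been sold, and it may be *flagged*. Initially all points are unflagged and at level 0.

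A flagged point has the discount $u(x)=1-e^{x-1}$ of [12]. An unflagged point has the shifted discount $m(x)=1-e^{x-\bar x}$, of the form used in [2]. The unflagged points of one advertiser will always share a level, which is at most $\bar x$. Let $g(x)=\kappa\int_0^xm$, so that $g(x)\le\min\{x,1-C\}$.

> **Algorithm $\mathcal B(R)$.** Suppose $\mathcal O$ earns $w$ from the new query through advertiser $o$, whose unflagged points have level $x$. For $\theta\in[0,1]$, consider these steps.
>
> 1. Flag a mass $w$ of these points and raise them to level $y=\min\{1,x+1-\theta\}$. This uses at most a share $1-\theta$ of the query.
> 2. Use a share $\theta$ to raise continuously the points with the highest discounted bid, stopping if that bid reaches zero. Let $\pi$ be the highest discounted bid at the end.
>
> Carry out the steps for a $\theta$ that makes both of the following nonnegative:
> $$F_R=w\big[y-x-(m(x)-u(y))^+\big]-(1-\theta)\pi,\qquad F_C=w\big[y-C-g(x)\big]+\kappa\theta\pi.$$

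Figure 2: An $(R,1-\kappa I)$-balanced fractional algorithm.

**Lemma 12.** *A suitable $\theta$ always exists.*

*Proof.* For $\theta<1$, let $q=\kappa\theta/(1-\theta)$. Then $F_C+qF_R=w\Gamma$, where
$$\Gamma=y-C-g(x)+q\big[y-x-(m(x)-u(y))^+\big].$$
We claim that $\Gamma\ge0$. If $x\ge\theta$, then $y=1$, and the claim follows from $g(x)\le1-C$ and $m(x)\le1-x$. If $x<\theta$, then
$$\Gamma=\kappa I-(1-\kappa)\theta+x-g(x)-qe^x(e^{-\theta}-e^{-\bar x})^+.$$
At $x=0$ this is nonnegative by the definition of $\sigma$. Its derivative in $x$ is positive if $\theta\ge\bar x$. Otherwise, since $\kappa\le1$, the derivative is at least $e^x(e^{-\bar x}-\theta e^{-\theta})/(1-\theta)>0$. This proves the claim.

The share needed to lower all discounted bids to a given value is jointly continuous in that value and $\theta$. While positive, it is strictly decreasing in the value. Hence $\pi$, $F_R$ and $F_C$ are continuous in $\theta$.

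The closed set $\{F_C\ge0\}$ contains 0 by the claim. The closed set $\{F_R\ge0\}$ contains 1, since $m\le u$. By the claim the two sets cover $[0,1]$, so they intersect. □

*Proof of Theorem 10(a).* Let $V$ be the revenue, let $\pi_j$ be the value of $\pi$ for query $j$, and let $d\le m(0)=R$ be the smallest discount that a point has had. Integrating over points, define
$$\Pi_R=V-\sum_j\pi_j-\int(R-d),\qquad\Pi_C=\int_{\rm unflagged}g(x)+\int_{\rm flagged}(x-C).$$
Both are initially zero. Since $1+m'=m$ and $1+u'=u$, step 2 raises $V-\int(R-d)$ by at least $\theta\pi$. It raises $\Pi_C$ by at least $\kappa\theta\pi$. Together with step 1, a query thus increases $\Pi_R$ by at least $F_R$ and $\Pi_C$ by at least $F_C$. So both stay nonnegative.

The flagged mass is $V_{\mathcal O}$, so $V\ge\Pi_C+CV_{\mathcal O}\ge CV_{\mathcal O}$. Every point of $i$ has $b_{ij}d\le\pi_j$ for all $j$. Assigning the optimal allocation to disjoint sets of points, as in Lemma 4, gives $RV_{\rm OPT}\le\sum_j\pi_j+\int(R-d)\le V$. □

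## 4 Conclusion

With small bids, deterministic polynomial-time algorithms approach every attainable tradeoff between the optimum and an untrusted recommendation, and the optimal tradeoff is computable. Two questions remain open: whether $C^*(R)$ has a simple description, and whether the dependence on $\epsilon$ can be made practical.

## References

[1] N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In *ESA*, 2007.

[2] D. Choo, B. Jin, and Y. Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252, 2025.

[3] L. Fleischer. Data center scheduling, generalized flows, and submodularity. In *ANALCO*, 2010.

[4] D. Foster and S. Hart. Forecast hedging and calibration. *Journal of Political Economy*, 2021.

[5] E. Günther, O. Maurer, N. Megow, and A. Wiese. A new approach to online scheduling: Approximating the optimal competitive ratio. arXiv:1204.0897, 2012.

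[6] D. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1), 1985.

[7] Z. Huang, Q. Zhang, and Y. Zhang. AdWords in a panorama. In *FOCS*, 2020.

[8] B. Jin and W. Ma. Online bipartite matching with advice: Tight robustness-consistency tradeoffs for the two-stage model. In *NeurIPS*, 2022.

[9] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. In *COLT*, 2004.

[10] A. Lindermayr, N. Megow, and L. Paul. Consistency-robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.

[11] M. Mahdian, H. Nazerzadeh, and A. Saberi. Online optimization with uncertain information. *ACM Transactions on Algorithms*, 8(1), 2012.

[12] A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. AdWords and generalized online matching. *J. ACM*, 54(5), 2007.

[13] P. Protter. *Stochastic Integration and Differential Equations*. Springer, second edition, 2004.

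[14] F. Spaeh and A. Ene. Online ad allocation with predictions. arXiv:2302.01827, 2023.

## A Proof of Theorem 10(b)

Let $\rho>0$ be small. Put $\lambda=\rho^{3/2}$, and define $c$ by $1/c+1/\lambda=4/(\rho+\lambda)^2$. Then $c=\rho^2/4+O(\rho^{5/2})$.

When a query arrives, set to zero the bids of advertisers whose loads have reached their budgets. Let $U(\mathcal S)$ be the optimum for a set $\mathcal S$ of queries modified in this way. The function $U$ is submodular (compare [3]). Indeed, by duality,
$$U(\mathcal S)=\min_{0\le\alpha\le1}\Big\{\sum_iB_i\alpha_i+\sum_{j\in\mathcal S}\max_ib_{ij}(1-\alpha_i)\Big\}.$$
Given minimizers for two sets, use their coordinatewise maximum for the union and their minimum for the intersection.

The algorithm keeps a set $\mathcal S$, initially empty. For query $j$, let $d_j=U(\mathcal S\cup\{j\})-U(\mathcal S)$, which is at most the highest bid. Let $w_j$ be the bid of the recommended advertiser, or zero if there is none. If $w_j\ge\rho d_j$, follow the recommendation. Otherwise add $j$ to $\mathcal S$, put $t=w_j/d_j$, and divide the query as follows.

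- A share $\rho-t$ goes to the highest bidder.
- A share $\lambda$ goes to the highest bidder, if any, whose load $Z_i$ from shares of this kind is below $cB_i$.
- The remaining share $1-\rho-\lambda+t$ follows the recommendation.

Let $V$ be the revenue. The total load is at most $(1+\beta)V$. Query $j$ adds at least $\rho'd_j$ to it, where $\rho'=(1-\rho-\lambda)\rho$. By submodularity, the optimum of all modified queries is at most $\sum_jd_j$. The advertisers whose bids were modified have total budget at most $V$. Hence $(1+\beta)V\ge\rho'(V_{\rm OPT}-V)$. As $\beta\to0$, this gives robustness $R=\rho'/(1+\rho')=\rho-O(\rho^2)$.

A query $j\in\mathcal S$ withholds the value $d_jt(\rho+\lambda-t)\le d_j(\rho+\lambda)^2/4$ from its recommended advertiser. Let $Z=\sum_iZ_i$. In an optimal allocation of $\mathcal S$, the advertisers that end with $Z_i\ge cB_i$ pay at most $Z/c$. The others were always eligible for the share $\lambda$, so they pay at most $Z/\lambda$. Since $\sum_{j\in\mathcal S}d_j=U(\mathcal S)$, the total value withheld is at most $Z$.

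Let $a_i\le B_i$ be the payment of $i$ under $\mathcal O$. If the load of $i$ stays below $B_i$, it is at least $a_i+Z_i$ minus the value withheld from $i$. Otherwise it is at least $B_i\ge(1-c-\beta)a_i+Z_i$. Summing gives $(1+\beta)V\ge(1-c-\beta)V_{\mathcal O}$. Therefore $1-C^*(R)\le R^2/4+O(R^{5/2})$.

**Tight Example.** We use the two-batch construction of Jin and Ma [8]. Two advertisers have budgets $R/2$ and 1. A unit batch arrives on which they bid $R/2$ and 1 per unit, and it is recommended to the first. The input may stop here, so robustness $R$ forces the second advertiser's expected share to be at least $R/2$.

Another unit batch then arrives, on which only the second advertiser bids, again 1 per unit, and it is recommended to her. Now $V_{\mathcal O}=1+R/2$, while the algorithm earns at most $1+R/2-R^2/4$. Thus $1-C^*(R)\ge R^2/(4+2R)$. □

## B Proof of Lemma 2

Truncate the fractional allocation online so that its loads $\bar X_i$ never exceed the budgets. This preserves its revenue. Let $\delta=\sqrt\beta$, and let $X_i$ be the integral loads. Assign or discard each query so as to maximize
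$$\Theta=\sum_i\Big[X_i-\frac{(X_i-\bar X_i)^2}{\delta B_i}\Big].$$
Assigning query $j$ at random with the probabilities $z_{ij}$ would increase $\Theta$ in expectation by at least $(1-\delta)\sum_ib_{ij}z_{ij}$. Hence $\Theta\ge(1-\delta)\sum_i\bar X_i$ throughout.

The $i$-th term of $\Theta$ is at most $X_i$. It is also at most $\bar X_i+\delta B_i\le B_i+\delta\bar X_i$. So the integral revenue is at least $\Theta-\delta\sum_i\bar X_i\ge(1-2\delta)\sum_i\bar X_i$. □
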